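\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\rb}{\bar\rho}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Common Randomness from Gaussian Sources over Discrete and Gaussian Channels, up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe $n$ samples of a bivariate Gaussian source with correlation $0<|\rho|<1$, and one of them may use a noisy channel $n$ times. The common randomness (CR) capacity of this model is known. We determine, up to a term that stays bounded as $n$ grows, how much uniform CR the terminals can generate with a fixed error probability $\epsilon\in(0,1)$. The result holds for every discrete memoryless channel, for the Gaussian channel under a maximal power constraint and for a noiseless link, provided that the channel capacity $C$ is positive. The third-order term is $\frac12\log n$ in all these cases. If all capacity-achieving inputs have the same dispersion $V$, then the CR dispersion is $(V+\rho^2(1-e^{-2C}))/(1-\rho^2e^{-2C})^2$. Otherwise the second-order term is a quantile of an explicit distribution, and it is attained by choosing the channel codebook according to the energy of the source block.
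\end{abstract}

\section{Introduction}
Common randomness (CR) is a random variable that two distant terminals both know with high probability. It serves as the seed of randomized protocols. A prominent use is identification via channels \cite{AD}, where the number of identities is doubly exponential in the block length and additional CR can increase its rate of growth \cite{AC}.

Ahlswede and Csisz\'ar \cite{AC} found the CR capacity of a finite source with one-way communication. Labidi, Ezzine, Deppe and Boche \cite{LEDB} treated a bivariate Gaussian source and a memoryless channel of capacity $C$. Their main theorem gives the CR capacity as
\begin{equation}
\max\{I(U;X_1):\ U-X_1-Y_1,\ \ I(U;X_1)-I(U;Y_1)\le C\},
\label{eq:old}
\end{equation}
where $(X_1,Y_1)$ is one source sample. Gaussian optimization problems of this form were solved in \cite{WO}. Later work covers countable alphabets \cite{countable}, gives bounds for Polish alphabets \cite{polish}, and bounds the $\epsilon$-capacity of finite sources over arbitrary channels \cite{EWDB}. All of these are first-order results, and the survey \cite{survey} lists finite-length analysis as an open direction.

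More is known when the link is noiseless. Strong converses and converse bounds on the scale $\sqrt n$ for several finite and Gaussian CR models are proved in \cite{LCCV}. The trade-off between communication and agreement probability when Gaussian samples are plentiful is studied in \cite{GJ}. For related problems with side information, second-order converses appear in \cite{LHV,Liu}, and exact second-order terms have recently been obtained for finite alphabets; see \cite{Zhou} and its references. We know of no earlier work that gives the second-order term of the model of \cite{LEDB} over a noisy channel, or its third-order term over any channel.

Our main contribution is to find both terms, with a bounded remainder. Let $M^*(n,\epsilon)$ be the largest size of a uniform variable on which the terminals can agree with error probability at most $\epsilon$. Let $0<|\rho|<1$ and $C>0$. For a discrete memoryless channel (DMC) with a single dispersion $V$, for the Gaussian channel with a maximal power constraint, and for a noiseless link, we prove that
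\begin{equation}
\log M^*(n,\epsilon)=\frac n2\log\frac{e^{2C}-\rho^2}{1-\rho^2}
+\frac{\sqrt{n\,\big(V+\rho^2(1-e^{-2C})\big)}}{1-\rho^2e^{-2C}}\,F^{-1}(\epsilon)+\frac12\log n+O(1),
\label{eq:intro}
\end{equation}
where $F$ is the standard normal distribution function. For all other DMCs of positive capacity only the coefficient of $\sqrt n$ changes, and we determine it. No regularity condition on the DMC is needed. This differs from message transmission, where the third-order term depends on the channel \cite{PPV,TT}.

The proof uses several known ideas. Spherical codebooks go back to Shannon \cite{Shannon}, and we use the random-coding union bound and the hypothesis-testing approach of \cite{PPV}. Switching between codebooks of small and large dispersion is the timid/bold idea of \cite{WSA}; a switching law of the same type as ours occurs in joint source--channel coding \cite{cq}. Our converse starts from rearrangement on the sphere \cite{BT}, which was applied to other information-theoretic questions in \cite{KOW,BOW}. The main new step is Lemma~\ref{lem:key}. It is linear in the measure of a decoding set, so it can be integrated over all level sets of a decoder. This lets the channel input depend on the source block in an arbitrary way without any logarithmic loss.

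\emph{Paper Outline:} Section~\ref{sec:pre} collects estimates for spherical caps and Gaussian vectors. Section~\ref{sec:model} describes the model and states the results. Sections~\ref{sec:direct} and~\ref{sec:converse} contain the direct and the converse proofs. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Logarithms are natural, $G$ is a standard normal variable, and $\gamma$ is the standard Gaussian measure on $\Real^n$. The unit sphere of $\Real^n$ is $\Sph$, its uniform distribution is $\sigma$, and $e_1$ is the first unit vector. For $x\in\Real^n$ we write $x'=(x_2,\dots,x_n)$.

The letters $X,Y$ denote whole source blocks. After affine changes of variables we may assume $0<\rho<1$ and
\[
Y=\rho X+\rb N,\qquad \rb=\sqrt{1-\rho^2},
\]
with $X,N\sim\gamma$ independent. The law of $Y$ given $X=x$ is $\nu_x$. The energy $S=\|X\|^2/n$ is independent of $X/\|X\|\sim\sigma$, and $\E[n(S-1)^2]=2$.

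Fix $0<h_1<h_2$ and numbers $0<D_1<e^{-2h_2}$ and $e^{-2h_1}<D_2<1$. Throughout, $M$ is an integer of the form
\begin{equation}
\log M=nh+\tfrac12\log n,\qquad h\in[h_1,h_2],
\label{eq:M}
\end{equation}
and we put
\[
D_0=e^{-2h},\qquad R=R(h)=\tfrac12\log(\rho^2+\rb^2e^{2h}),\qquad b=\rho^2(1-e^{-2R}),\qquad a(s)=\tfrac12nb(s-1).
\]
Unless stated otherwise, $c$ is a positive constant that depends only on $\rho,h_1,h_2$ and may change from line to line, and $n$ is larger than such a constant. The variables
\[
A\sim\mathcal N\big(0,nb^2/2\big),\qquad B\sim\mathcal N\big(0,n(b-b^2/2)\big)
\]
are independent of each other and of everything else. By the Berry--Esseen theorem,
\begin{equation}
|\E f(a(S))-\E f(A)|\le c/\sqrt n\quad\text{for every monotone } f:\Real\to[0,1].
\label{eq:BE}
\end{equation}

\subsection{Spherical Caps}
For $0<D<1$ let $\cC(D)=\{\xi\in\Sph:\xi_1>0,\ \|\xi'\|^2\le D\}$. Its measure is
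\[
\Omega(D)=k_n\int_0^{\sqrt D}y^{n-2}(1-y^2)^{-1/2}\,dy,\qquad k_n\sim\sqrt{n/(2\pi)}.
\]
Hence $\Omega(D)D^{-(n-1)/2}$ is increasing in $D$, and uniformly on compact subsets of $(0,1)$,
\begin{equation}
-\log\Omega(D)=-\tfrac n2\log D+\tfrac12\log n+O(1),\qquad
\log\big(M\Omega(D)\big)=\tfrac n2\log\tfrac{D}{D_0}+O(1).
\label{eq:cap}
\end{equation}
For $u\in\Sph$ and $y\ne0$ let $\omega(u,y)=\sigma\{\xi:\langle\xi,y\rangle\ge\langle u,y\rangle\}$. If the angle between $u$ and $y$ is acute with squared sine $D$, then $\omega(u,y)=\Omega(D)$. If $U\sim\sigma$, then $\omega(U,y)$ is uniform on $[0,1]$.

We use the following theorem of Baernstein and Taylor \cite{BT}; see also \cite[Theorem~2]{BOW}. Let $q$ be bounded and nondecreasing on $[-1,1]$, and let $\cA_1,\cA_2\subseteq\Sph$ be Borel. Then $\int_{\cA_1}\int_{\cA_2}q(\langle\xi,\zeta\rangle)\,d\sigma(\zeta)d\sigma(\xi)$ does not decrease when each set is replaced by the cap of the same measure centered at $e_1$. We call a subset of $\Real^n$ \emph{axial} if it is invariant under all orthogonal maps that fix $e_1$. The next lemma is a standard consequence (cf.\ \cite{KOW}).

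\begin{lemma}\label{lem:rearr}
For every Borel set $\cB\subseteq\Real^n$ there is an axial Borel set $\cB^*$ with $\gamma(\cB^*)=\gamma(\cB)$ and the following property. If $r>0$, if $\cA\subseteq\Sph$ is Borel with $\sigma(\cA)\le\Omega(D_0)$, and if $\beta:[0,\infty)\to[0,\infty)$ is convex with $\beta(0)=0$, then
\[
\int_{\cA}\beta(\nu_{r\xi}(\cB))\,d\sigma(\xi)\le\int_{\cC(D_0)}\beta(\nu_{r\xi}(\cB^*))\,d\sigma(\xi).
\]
\end{lemma}
\begin{proof}
On each sphere about the origin, replace the section of $\cB$ by the cap of equal measure centered in direction $e_1$. This defines $\cB^*$. The function $\beta$ is a nonnegative mixture of the functions $(\cdot-p)^+$, $p\ge0$, so it suffices to treat these. Let $\cA_1=\{\xi\in\cA:\nu_{r\xi}(\cB)>p\}$, and let $\cA_1^*\subseteq\cC(D_0)$ be the cap of the same measure centered at $e_1$. For fixed $\|y\|$, the density of $\nu_{r\xi}$ at $y$ is an increasing function of $\langle\xi,y\rangle$. Applying the theorem above for each value of $\|y\|$ gives
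\[
\int_{\cA_1}(\nu_{r\xi}(\cB)-p)\,d\sigma\le\int_{\cA_1^*}(\nu_{r\xi}(\cB^*)-p)\,d\sigma\le\int_{\cC(D_0)}(\nu_{r\xi}(\cB^*)-p)^+\,d\sigma.\qedhere
\]
\end{proof}

Random Voronoi cells in high dimension have nearly equal volumes. For Poisson tessellations of $\Real^n$ this is shown in \cite{AS}. We need a spherical version.

\begin{lemma}\label{lem:vor}
Let $U_1,\dots,U_M$ be i.i.d.\ with law $\sigma$, and let $p_k$ be the $\sigma$-measure of the set of points whose nearest codeword is $U_k$. Then $\E\sum_k|p_k-1/M|\le e^{-n/c}$.
\end{lemma}
\begin{proof}
Since $\E[Mp_1]=1$, by symmetry and Cauchy--Schwarz it suffices to show $\E(Mp_1)^2\le1+e^{-n/c}$. We may take $U_1=e_1$. Let $\xi^{(1)},\xi^{(2)}$ be independent with law $\sigma$, and let $\mathcal H_i=\{u\in\Sph:\langle u,\xi^{(i)}\rangle\ge\langle e_1,\xi^{(i)}\rangle\}$. The measures $\omega_i=\sigma(\mathcal H_i)$ are independent and uniform on $[0,1]$. With $\omega_{12}=\sigma(\mathcal H_1\cap\mathcal H_2)$,
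\[
\E p_1^2=\E(1-\omega_1-\omega_2+\omega_{12})^{M-1}.
\]
If $\max_i\omega_i>n^2/M$, the integrand is at most $e^{-n^2/2}$. In every case it is at most $e^{-(M-1)(\omega_1+\omega_2)}+M\omega_{12}$, because $e^{-y}$ is $1$-Lipschitz for $y\ge0$.

Fix $\omega_1,\omega_2\le n^2/M$. Then $\xi^{(1)}\in\cC(D_2)$ by \eqref{eq:cap}. Let $\phi$ be the angle between $\xi^{(1)}$ and $e_1$. A point $u\notin\cC(D_1)$ at angle $\vartheta<\pi$ from $e_1$ lies in $\mathcal H_1$ exactly when the cosine of the angle between $u'$ and $(\xi^{(1)})'$ is at least $\cot\phi\,\tan(\vartheta/2)$. This threshold is at least $1/c$, and the direction of $(\xi^{(1)})'$ is uniform. Hence $\Pr\{u\in\mathcal H_1\mid\omega_1\}\le e^{-n/c}$, by \eqref{eq:cap} in dimension $n-1$. Integrating over $u$ gives $\E[\omega_{12}\mid\omega_1,\omega_2]\le\Omega(D_1)+\omega_2e^{-n/c}$. Therefore
\[
\E(Mp_1)^2\le M^2e^{-n^2/2}+\frac{M^2}{(M-1)^2}+n^4\big(M\Omega(D_1)+n^2e^{-n/c}\big),
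\]
and $M\Omega(D_1)$ is exponentially small by \eqref{eq:cap}.
\end{proof}

\subsection{Gaussian Estimates}
Bounds like the next one are known \cite{PPV,ML}. We include a proof because we need uniformity in $\Gamma$.

\begin{lemma}\label{lem:shell}
Let $d\in\{n-1,n\}$ and $\Gamma\ge0$. Let $\Theta$ be uniform on the unit sphere of $\Real^d$ and independent of $\tilde N\sim\mathcal N(0,I_d)$. The density of $\sqrt{n\Gamma}\,\Theta+\tilde N$ is at most $c\,e^{\Gamma/2}$ times that of $\mathcal N(0,(1+\Gamma)I_d)$.
\end{lemma}
\begin{proof}
Let $f_r$ be the density of $r\Theta+\tilde N$. The function $r\mapsto e^{r^2/2}f_r(y)=f_0(y)\,\E e^{r\langle y,\Theta\rangle}$ is log-convex, so $f_{r+\eta}+f_{r-\eta}\ge2e^{-\eta^2/2}f_r$. The Gaussian density in the statement equals $\E f_{\sqrt\Gamma\chi}$, where $\chi$ has the chi distribution with $d$ degrees of freedom. By Stirling's formula the density of $\chi$ is at least $1/c$ on $[\sqrt n-1,\sqrt n+1]$. Integrate over this interval and pair the points that are symmetric about $\sqrt n$.
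\end{proof}

For $(s,D)\in[\frac12,2]\times[0,D_2]$ define
\begin{align*}
\tau&=\rb^2+\rho^2sD,\qquad \mu(s,D)=\tfrac12\big[\rho^2(s-1)-\log\tau\big],\\
v(s,D)&=\rho^2\rb^2s(1-D)+(1-1/\tau)^2\big(\rho^2\rb^2sD+\rb^4/2\big).
\end{align*}
These functions are smooth, and $v\ge1/c$. Let $F_{s,D}$ be the distribution function of $\mathcal N(n\mu(s,D),nv(s,D))$. We say that $x\in\Real^n$ \emph{has parameters} $(s,D)$ if $x_1>0$, $\|x\|^2=ns$ and $\|x'\|^2=nsD$. For such $x$ put
\[
\jmath_x(y)=\rho x_1y_1-\tfrac12\rho^2x_1^2+\tfrac12(1-1/\tau)\|y'\|^2-\tfrac n2\log\tau .
\]

\begin{lemma}\label{lem:clt}
Let $x$ have parameters $(s,D)\in[\frac12,2]\times[0,D_2]$, and let $\lambda\in\Real$. Then, with a constant $c_1$ that we keep fixed:
\begin{enumerate}
\item[(a)] $|\nu_x\{\jmath_x\le\lambda\}-F_{s,D}(\lambda)|\le c_1/\sqrt n$.
\item[(b)] $|F_{s,D}(\lambda)-\Pr\{n(h-R)+a(s)+B\le\lambda\}|\le c\,(1+n(s-1)^2+n|D-D_0|)/\sqrt n$.
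\item[(c)] $\nu_x(\cB)\le\nu_x\{\jmath_x>\lambda\}+c\,e^{\lambda}\gamma(\cB)$ for every axial Borel set $\cB$.
\item[(d)] $\nu_x\{y:-\log\omega(e_1,y)\le\lambda+\frac12\log n\}\le F_{s,D}(\lambda)+c\,(1+n(s-1)^2)/\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=\rho x+\rb N$. If two normal laws have variances in $[n/c,cn]$, their means differ by $\Delta_1$ and their variances by $\Delta_2$, then their distribution functions differ by at most $c(|\Delta_1|/\sqrt n+|\Delta_2|/n)$. We use this in (a) and (b).

(a) The variable $\jmath_x(Y)$ is the sum of $\rho\rb x_1N_1$ and an independent affine function of $\|Y'\|^2$. The latter norm satisfies
\[
\E\|Y'\|^2=n\tau-\rb^2,\qquad \operatorname{Var}\|Y'\|^2=4n\rho^2\rb^2sD+2(n-1)\rb^4 .
\]
So $\jmath_x(Y)$ has mean $n\mu+O(1)$ and variance $nv+O(1)$. By rotation invariance, $\|Y'\|^2$ is distributed as a sum of $n-1$ i.i.d.\ variables $(m+\rb N_i)^2$ with $|m|\le c$. The Berry--Esseen theorem for this sum gives (a).

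(b) Let $\tau_0=\rb^2+\rho^2D_0$. Then $e^{2R}=\tau_0/D_0$ and $b=\rb^2(1-\tau_0)/\tau_0$. It follows that $\mu(1,D_0)=h-R$, that $\partial_s\mu(1,D_0)=b/2$, and that
\[
v(1,D_0)=\rb^2(1-\tau_0)+\frac{(1-\tau_0)^2}{\tau_0^2}\Big(\rb^2\tau_0-\frac{\rb^4}2\Big)=b-\frac{b^2}2 .
\]
Thus $|\Delta_1|\le cn((s-1)^2+|D-D_0|)$ and $|\Delta_2|\le cn(|s-1|+|D-D_0|)$. Finally, $|s-1|\le(1+n(s-1)^2)/\sqrt n$.

(c) The set $\cB\cap\{\jmath_x\le\lambda\}$ is axial. Its probability is therefore unchanged if $x'$ is replaced by a uniformly random vector of the same length. By Lemma~\ref{lem:shell} with $\Gamma=\rho^2sD/\rb^2$, the resulting law of $Y$ is at most $c$ times $\mathcal N(\rho x_1,1)\otimes\mathcal N(0,\tau I_{n-1})$. This product law has density $\sqrt\tau\,e^{\jmath_x}$ with respect to $\gamma$, which gives (c).

(d) Put $\zeta_1=Y_1/\sqrt n$, $\zeta_2=\|Y'\|^2/n$, $m_1=\rho x_1/\sqrt n\ge1/c$ and $w=\zeta_1^2+\zeta_2$. With probability at least $1-c/n$ we have $|\zeta_1-m_1|\le m_1/2$ and $|\zeta_2-\tau|\le\tau/2$. On this event \eqref{eq:cap} gives
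\[
-\log\omega(e_1,Y)-\tfrac12\log n\ \ge\ \tfrac n2\log(w/\zeta_2)-c\ \ge\ \jmath_x(Y)-cn(w-1)^2-c .
\]
The second step uses $\log w\ge w-1-c(w-1)^2$, $\log\zeta_2\le\log\tau+\zeta_2/\tau-1$ and $\zeta_1^2\ge2m_1\zeta_1-m_1^2$. Since $w-1=(\zeta_1^2-m_1^2)+(\zeta_2-\tau)+\rho^2(s-1)$, the right side is at least
\[
\jmath_x(Y)-cN_1^2-\Delta,\qquad \Delta=c\big[1+n(\zeta_2-\tau)^2+n(s-1)^2\big].
\]
Here $\Delta$ is a function of $Y'$, and $\E\Delta\le c(1+n(s-1)^2)$.

We claim that $\Pr\{G-\delta G^2\le y\}\le F(y)+c\delta$ for all $y\in\Real$ and $\delta>0$. Indeed, $\Pr\{|G|>1/(2\delta)\}\le2\delta$. If $|G|\le1/(2\delta)$ and $y<G\le y+\delta G^2$, then $\frac23|y|\le|G|\le2|y|$ and $G\in(y,y+4\delta y^2]$. This has probability at most $4\delta y^2F'(2y/3)\le c\delta$.

Given $Y'$, the variable $\jmath_x(Y)$ is a constant plus $\rho\rb x_1N_1$, and $\rho\rb x_1\ge\sqrt n/c$. By the claim and the Lipschitz continuity of $F$, the probability in (d) is at most $\nu_x\{\jmath_x\le\lambda\}+c(1+\E\Delta)/\sqrt n$. Now apply (a).
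\end{proof}

\section{System Model, Definitions and Main Result}\label{sec:model}
\subsection{System Model}
The model is that of \cite{LEDB}. The sender observes $X$ and the receiver observes $Y$. They are connected by a channel $W$, which we view as one kernel from a set $\mathcal T$ of admissible input blocks to a space $\mathcal Z$ of output blocks. A \emph{protocol} is a triple of measurable maps $(\Phi,\Lambda,\Psi)$. The sender forms $K=\Phi(X)$, with values in a countable set, and transmits $T=\Lambda(X)\in\mathcal T$. The output $Z$ depends on $(X,Y)$ only through $T$. The receiver forms $L=\Psi(Y,Z)$.

Our main theorem concerns three kinds of channels. Each has a capacity $C$ and dispersions $V_-\le V_+$.
\begin{enumerate}
\item[(W1)] \emph{$n$ uses of a DMC} $W_1$ with finite alphabets. Let $Q^*$ be its capacity-achieving output distribution, which is positive after unreachable outputs are deleted. For an input distribution $P$ put
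\[
V(P)=\sum_{\mathsf t}P(\mathsf t)\operatorname{Var}_{\mathsf Z\sim W_1(\cdot|\mathsf t)}\Big[\log\frac{W_1(\mathsf Z|\mathsf t)}{Q^*(\mathsf Z)}\Big].
\]
Then $V_-$ and $V_+$ are the minimum and the maximum of $V(P)$ over the set $\Pi$ of capacity-achieving $P$.
\item[(W2)] \emph{The Gaussian channel} $Z=T+\tilde N$ with $\tilde N\sim\gamma$ and $\mathcal T=\{t:\|t\|^2\le n\Gamma\}$. Here $C=\frac12\log(1+\Gamma)$ and $V_\pm=\Gamma(\Gamma+2)/(2(1+\Gamma)^2)$.
\item[(W3)] \emph{A noiseless link} with $\lfloor e^{nC}\rfloor$ messages. Here $V_\pm=0$.
\end{enumerate}

\subsection{Definitions and Main Result}
At a fixed error probability, $H(K)$ is not a useful measure of CR, since it can be made arbitrarily large on the event $K\ne L$. We use exact uniformity in the direct part, and the weaker min-entropy requirement (cf.\ \cite{GJ}) in the converse.

\begin{definition}
Consider all protocols with $\Pr\{K\ne L\}\le\epsilon$. We write $M^*(n,\epsilon)$ for the supremum of the integers $M$ for which one of them has $K$ uniform on $M$ values. We write $M^*_\infty(n,\epsilon)$ for the supremum of the integers $M$ for which one of them has $\max_k\Pr\{K=k\}\le1/M$.
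\end{definition}

Clearly $M^*\le M^*_\infty$. Put
\[
C_{CR}=\frac12\log\frac{e^{2C}-\rho^2}{1-\rho^2},\qquad b_0=\rho^2(1-e^{-2C}),\qquad\kappa=1-\rho^2e^{-2C},
\]
and
\begin{equation}
\cE(r)=\E\left[\min_{V\in\{V_-,V_+\}}F\left(\frac{r-b_0G/\sqrt2}{\sqrt{b_0-b_0^2/2+V}}\right)\right].
\label{eq:E}
\end{equation}
For $b_0>0$, the function $\cE$ is continuous and increases strictly from $0$ to $1$.

\begin{theorem}\label{thm:main}
Let $0<|\rho|<1$ and $0<\epsilon<1$. For every channel of type (W1), (W2) or (W3) with $C>0$,
\begin{equation}
\log M^*(n,\epsilon)=nC_{CR}+\frac{\cE^{-1}(\epsilon)}{\kappa}\sqrt n+\frac12\log n+O(1)
\label{eq:main}
\end{equation}
as $n\to\infty$, and the same expansion holds for $\log M^*_\infty(n,\epsilon)$. The bound on the remainder depends only on $\rho$, $\epsilon$ and the channel. If $V_-=V_+=V$, then $\cE(r)=F(r/\sqrt{b_0+V})$ and \eqref{eq:main} becomes \eqref{eq:intro}.
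\end{theorem}

We derive Theorem~\ref{thm:main} from two bounds that hold for an arbitrary channel, with or without memory. A \emph{reference measure} is a probability measure $Q$ on $\mathcal Z$ such that $W(dz|t)=e^{\imath(t,z)}Q(dz)$ for a jointly measurable function $\imath$ with values in $[-\infty,\infty)$. With $Z_t\sim W(\cdot|t)$, define for $a\in\Real$
\[
\varepsilon_Q(t,a)=\Pr\{\imath(t,Z_t)+a+B\le nR\},\qquad \varepsilon_Q(P,a)=\int\varepsilon_Q(t,a)\,dP(t).
\]

\begin{theorem}\label{thm:general}
Let $0<|\rho|<1$. There are $c$ and $n_0$, depending only on $\rho,h_1,h_2$, such that the following holds for all $n\ge n_0$, all $M$ as in \eqref{eq:M}, every channel $W$ and every reference measure $Q$.
\begin{enumerate}
\item[(i)] Let $P_1,\dots,P_m$ be distributions on $\mathcal T$ with $\sum_j\int e^{\imath(t,z)}dP_j(t)\le\Xi$ for all $z$. Then some protocol has $K$ uniform on $M$ values and
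\[
\Pr\{K\ne L\}\le\E\big[\min_j\varepsilon_Q(P_j,A)\big]+c\,(1+\log\Xi)/\sqrt n .
\]
\item[(ii)] Every protocol with $\max_k\Pr\{K=k\}\le1/M$ has
\[
\Pr\{K\ne L\}\ge\E\big[\inf_{t\in\mathcal T}\varepsilon_Q(t,A)\big]-c/\sqrt n .
\]
\end{enumerate}
\end{theorem}

Thus the source adds two Gaussian terms to the information density of the channel. The sender sees $A$, which comes from the energy of $X$, before choosing the channel input. It does not see $B$.

\begin{remark}
For the channels (W1)--(W3) with $C>0$ and for $0<|\rho|<1$, Theorem~\ref{thm:main} contains the theorem of \cite{LEDB} and adds a strong converse for uniform CR. First, the conditional entropy power inequality gives $I(U;X_1)-I(U;Y_1)\ge R(I(U;X_1))$, with equality for jointly Gaussian $U$ (cf.\ \cite{WO}). Since $R(C_{CR})=C$, the value of \eqref{eq:old} is $C_{CR}$.

Second, \cite{LEDB} measures the rate by $H(K)/n$, allows at most $e^{c_0n}$ values of $K$, and lets $\epsilon\to0$. Achievability in this sense is immediate from \eqref{eq:main}. Suppose that $H(K)\ge n(C_{CR}+3\delta)$, and let $q$ be the total mass of the values of probability at most $e^{-n(C_{CR}+\delta)}$. Then $H(K)\le n(C_{CR}+\delta)+qc_0n+1$, so $q\ge\delta/c_0$ for large $n$. Subdividing the other cells of $\Phi$ gives a protocol with $\max_k\Pr\{K=k\}\le e^{-n(C_{CR}+\delta)}$ and agreement probability at least $\delta/c_0-\epsilon$. For $\epsilon<\delta/c_0$ and large $n$ this contradicts the expansion of $M^*_\infty$.
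\end{remark}

\begin{remark}
Let $V_-=V_+=V>0$ and $\epsilon<\frac12$. Concatenating a protocol for a noiseless link with a channel code, with error probabilities $\epsilon_1+\epsilon_2=\epsilon$, guarantees the second-order coefficient $(\sqrt{b_0}F^{-1}(\epsilon_1)+\sqrt VF^{-1}(\epsilon_2))/\kappa$. This is strictly smaller than the coefficient in \eqref{eq:intro}. If instead $V_-<V_+$, then $\cE(r)<F(r/\sqrt{b_0+V})$ for every $V\in[V_-,V_+]$, because the minimizer in \eqref{eq:E} changes with the sign of the numerator. In particular, the second-order term is then positive at $\epsilon=\frac12$.
\end{remark}

\section{Direct Proofs}\label{sec:direct}
\subsection{Arbitrary Channels: Proof of Theorem \ref{thm:general}(i)}
\textbf{Code Construction:} Draw $U_k\sim\sigma$ and $T_{k,j}\sim P_j$ for $k\le M$ and $j\le m$, all independently.

\textbf{Encoder:} Let $\tilde K$ maximize $\langle U_k,X\rangle$, and let $J$ be the least minimizer of $\varepsilon_Q(P_j,a(S))$. The sender transmits $T=T_{\tilde K,J}$.

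\textbf{Decoder:} The receiver finds a pair $(k,j)$ that maximizes the score $\imath(T_{k,j},Z)-\log\omega(U_k,Y)$ and outputs $L=k$.

\textbf{Error Analysis:} The variable $\omega_0=\omega(U_{\tilde K},X)$ is the minimum of $M$ independent uniform variables. Hence $\Pr\{M\omega_0\le y\}\le y$ and $\Pr\{M\omega_0>y\}\le e^{-y}$, and so $\E|\log(M\omega_0)|\le c$. By \eqref{eq:cap} and Chebyshev's inequality, the event
\[
\mathcal G=\{\tfrac12\le S\le2,\ \ \Omega(D_1)\le\omega_0\le\Omega(D_2)\}
\]
has probability at least $1-c/n$. On $\mathcal G$ define $D$ by $\omega_0=\Omega(D)$. Again by \eqref{eq:cap}, $n|D-D_0|\le c(1+|\log(M\omega_0)|)$. Thus
\begin{equation}
\E\big[\one_{\mathcal G}\,\big(1+n(S-1)^2+n|D-D_0|\big)\big]\le c.
\label{eq:mom}
\end{equation}

Let $\Sigma=\imath(T,Z)-\log\omega(U_{\tilde K},Y)$ be the score of the transmitted pair. Condition on $(\tilde K,U_{\tilde K},X,Y,T,Z)$, and suppose that $\mathcal G$ occurs. For $k\ne\tilde K$, the codeword $U_k$ is uniform outside a cap of measure $\omega_0\le\frac12$, so its law is at most $2\sigma$. The input $T_{k,j}$ is independent of it and has law $P_j$. The score of $(k,j)$ therefore reaches $\Sigma$ with probability at most $2e^{-\Sigma}\int e^{\imath(t,Z)}dP_j(t)$. Let $E_0$ be an independent exponential variable with mean one. The union bound gives
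\[
\Pr\{\tilde K\ne L\}\le\frac cn+\E\big[\one_{\mathcal G}\min\{1,2M\Xi e^{-\Sigma}\}\big]
=\frac cn+\Pr\big(\mathcal G\cap\{\Sigma\le\log(2M\Xi)+E_0\}\big).
\]
Now condition on $(U_{\tilde K},X,T,Z,E_0)$. Then $Y\sim\nu_X$. After a rotation that takes $U_{\tilde K}$ to $e_1$, the vector $X$ has parameters $(S,D)$. Apply Lemma~\ref{lem:clt}(d) and (b) with $\lambda=nh+\log(2\Xi)+E_0-\imath(T,Z)$, and average using \eqref{eq:mom}. This yields
\[
\Pr\{\tilde K\ne L\}\le\Pr\{\imath(T,Z)+a(S)+B\le nR+\log(2\Xi)+E_0\}+c/\sqrt n .
\]
The density of $B$ is at most $c/\sqrt n$, and $\Xi\ge1$. So removing $\log(2\Xi)+E_0$ costs at most $c(1+\log\Xi)/\sqrt n$. Given $S$, the input $T$ has law $P_J$, so the remaining probability is $\E\min_j\varepsilon_Q(P_j,a(S))$. By \eqref{eq:BE} we may replace $a(S)$ by $A$.

\textbf{Uniformity:} Given the codebook, $\Pr\{\tilde K=k\}$ is the number $p_k$ of Lemma~\ref{lem:vor}. Hence there is a codebook for which $\Pr\{\tilde K\ne L\}+\sum_k|p_k-1/M|$ obeys the bound in (i). Since $\gamma$ has no atoms, we can change $\tilde K$ on a set of source blocks of probability $\frac12\sum_k|p_k-1/M|$ to obtain an exactly uniform $K=\Phi(X)$. The maps $\Lambda$ and $\Psi$ are left unchanged. This proves (i). \hfill$\square$

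\subsection{The Channels (W1)--(W3)}\label{sec:dirW}
Take $[h_1,h_2]=[C_{CR}/2,2C_{CR}]$, fix $r_0>0$, and suppose that
\begin{equation}
R(h)=C+r/\sqrt n,\qquad |r|\le r_0 .
\label{eq:r}
\end{equation}
Here and in Sections~\ref{sec:conW} and~\ref{sec:finish}, constants may also depend on the channel and on $r_0$. Write $v_0=b-b^2/2$. Since $b=b_0+O(n^{-1/2})$,
\begin{equation}
\E\Big[\min_{V\in\{V_-,V_+\}}F\Big(\frac{r-A/\sqrt n}{\sqrt{v_0+V}}\Big)\Big]=\cE(r)+O(n^{-1/2}).
\label{eq:bb}
\end{equation}
We apply Theorem~\ref{thm:general}(i) with the following choices.

For (W1), let $Q=(Q^*)^{\otimes n}$ and use the two distributions $P_\pm^{\otimes n}$, where $P_\pm\in\Pi$ attain $V_\pm$. Then $\Xi=2$. Every letter $\mathsf t$ in the support of $P_\pm$ has relative entropy $D(W_1(\cdot|\mathsf t)\|Q^*)=C$. Hence $\imath(T,Z)$ is a sum of $n$ bounded i.i.d.\ variables with mean $C$ and variance $V_\pm$.

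For (W2), let $Q=\mathcal N(0,(1+\Gamma)I_n)$. Then
\[
\imath(t,Z_t)=nC+\frac{\|t+\tilde N\|^2}{2(1+\Gamma)}-\frac{\|\tilde N\|^2}2 .
\]
By rotation invariance this is distributed as a sum of $n$ i.i.d.\ variables with bounded third absolute moments. Their mean and variance are
\begin{equation}
C-m_t\quad\text{and}\quad V_+-\frac{2m_t}{1+\Gamma},\qquad\text{where } m_t=\frac{\Gamma-\|t\|^2/n}{2(1+\Gamma)} .
\label{eq:awgn}
\end{equation}
Use the uniform distribution on $\{\|t\|^2=n\Gamma\}$. Then $m_t=0$, and we may take $\Xi\le c$ by Lemma~\ref{lem:shell}.

For (W3), let the input distribution and $Q$ be uniform. Then $\Xi=1$ and $\imath(t,Z_t)=nC+O(1)$.

In each case, write $B$ as a sum of $n$ independent $\mathcal N(0,v_0)$ variables and add one of them to each summand. The variances are then at least $v_0\ge1/c$, even if $V_\pm=0$. By the Berry--Esseen theorem, the input distribution $P$ with dispersion $V$ satisfies
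\[
\varepsilon_Q(P,a)\le F\Big(\frac{r-a/\sqrt n}{\sqrt{v_0+V}}\Big)+\frac c{\sqrt n}\quad\text{for all }a .
\]
By \eqref{eq:bb}, there is a protocol with $K$ uniform on $M$ values and
\begin{equation}
\Pr\{K\ne L\}\le\cE(r)+c/\sqrt n .
\label{eq:ach}
\end{equation}

\section{Converse Proofs}\label{sec:converse}
\subsection{An Inequality on Each Sphere}
For $s\in[\frac12,2]$ and $p\ge0$ define
\[
\ell_s(\psi)=n\mu(s,D_0)-\psi\sqrt{nv(s,D_0)},\qquad
\beta_s(p)=\sup_{|\psi|\le n^{1/4}}e^{-\ell_s(\psi)}\Big(p-F(\psi)-\frac{c_1}{\sqrt n}\Big)^+ .
\]
The function $\beta_s$ is finite and convex, and $\beta_s(0)=0$. The next lemma says that, on average over a cell and up to a constant factor, $\beta_s(\nu_x(\cB))$ is a lower bound on $\gamma(\cB)$.

\begin{lemma}\label{lem:key}
For $s\in[\frac12,2]$ and all Borel sets $\cA\subseteq\Sph$ and $\cB\subseteq\Real^n$,
\[
\int_{\cA}\beta_s\big(\nu_{\sqrt{ns}\,\xi}(\cB)\big)\,d\sigma(\xi)\le c\,\Big(\sigma(\cA)+\frac1M\Big)\gamma(\cB).
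\]
\end{lemma}
\begin{proof}
Let $\cB^*$ be as in Lemma~\ref{lem:rearr}. Let $x$ have parameters $(s,D)$ with $0<D\le D_0$, and put $w=\frac n2\log(D_0/D)\ge0$. We have
\[
\frac{\partial\log\tau}{\partial\log D}=\frac{\rho^2sD}{\rb^2+\rho^2sD}\le\theta_0:=\frac{2\rho^2}{1+\rho^2}<1,
\]
so $n\mu(s,D)\le n\mu(s,D_0)+\theta_0w$. Since $D_0-D\le2w/n$, we also have $|\sqrt{nv(s,D)}-\sqrt{nv(s,D_0)}|\le cw/\sqrt n$. Let $\theta=(1+\theta_0)/2$. For large $n$ and all $|\psi|\le n^{1/4}$ it follows that
\[
\lambda:=n\mu(s,D)-\psi\sqrt{nv(s,D)}\le\ell_s(\psi)+\theta w .
\]
Lemma~\ref{lem:clt}(c) and (a), with this $\lambda$, give
\[
\nu_x(\cB^*)\le F(\psi)+c_1/\sqrt n+c\,e^{\ell_s(\psi)+\theta w}\gamma(\cB).
\]
Rearranging and taking the supremum over $\psi$, we get $\beta_s(\nu_x(\cB^*))\le c\,e^{\theta w}\gamma(\cB)$.

Now let $x=\sqrt{ns}\,\xi$ with $\xi$ uniform on $\cC(D_0)$. Because $\Omega(D)D^{-(n-1)/2}$ is increasing,
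\[
\Pr\{w>y\}=\Omega(D_0e^{-2y/n})/\Omega(D_0)\le e^{-y(n-1)/n},\qquad y\ge0 .
\]
As $\theta<1$, this shows $\E e^{\theta w}\le c$. Hence
\[
\int_{\cC(D_0)}\beta_s\big(\nu_{\sqrt{ns}\,\xi}(\cB^*)\big)\,d\sigma(\xi)\le c\,\Omega(D_0)\gamma(\cB).
\]
Split $\cA$ into at most $1+\sigma(\cA)/\Omega(D_0)$ pieces of measure at most $\Omega(D_0)$, and apply Lemma~\ref{lem:rearr} to each piece. The claim follows, since $\Omega(D_0)\le c/M$ by \eqref{eq:cap}.
\end{proof}

\subsection{Arbitrary Channels: Proof of Theorem \ref{thm:general}(ii)}
Fix a protocol with $\max_k\Pr\{K=k\}\le1/M$. Define
\[
g_k(y)=Q\{z:\Psi(y,z)=k\},\qquad p_x(\eta)=\nu_x\{g_{\Phi(x)}>\eta\},\quad 0\le\eta\le1 .
\]
Then $\sum_kg_k\le1$. Apply Lemma~\ref{lem:key} to $\cA=\{\xi:\Phi(\sqrt{ns}\,\xi)=k\}$ and $\cB=\{g_k>\eta\}$. Integrate over $\eta$ and over the law of $S$, and sum over $k$. This gives
\begin{equation}
\E\Big[\one\{\tfrac12\le S\le2\}\int_0^1\beta_S(p_X(\eta))\,d\eta\Big]
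\le c\sum_k\Big(\Pr\{K=k\}+\frac1M\Big)\int g_k\,d\gamma\le\frac{2c}M .
\label{eq:budget}
\end{equation}

Next, fix $x$ with $s=\|x\|^2/n\in[\frac12,2]$, and let $k=\Phi(x)$ and $t=\Lambda(x)$. Every measurable $\mathcal D\subseteq\mathcal Z$ satisfies $W(\mathcal D|t)\le\alpha(Q(\mathcal D))$, where
\[
\alpha(g)=\min\Big\{1,\ \inf_{\lambda\in\Real}\big(\Pr\{\imath(t,Z_t)>\lambda\}+e^\lambda g\big)\Big\}.
\]
For $p>0$ let $\bar g(p)=\int_0^1\one\{p_x(\eta)>p\}\,d\eta$. On $(0,1)$ this is the decreasing quantile function of $g_k$ under $\nu_x$. Given $X=x$, the variables $Y$ and $Z$ are independent. Therefore
\[
\Pr\{K=L\mid X=x\}\le\int\alpha(g_k)\,d\nu_x=\int_0^1\alpha(\bar g(p))\,dp .
\]
Let $\delta=(c_1+1)/\sqrt n$, and substitute $p=F(\psi)+\delta$ for $|\psi|\le n^{1/4}$. The part of $(0,1)$ that is not covered has length at most $\delta+2F(-n^{1/4})\le c/\sqrt n$. On the covered part, choose $\lambda=nh-\ell_s(\psi)$ in the definition of $\alpha$. We obtain
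\begin{equation}
\Pr\{K=L\mid X=x\}\le\frac c{\sqrt n}+\Pr\{\imath(t,Z_t)+\ell_s(G)>nh\}
+e^{nh}\int_0^1\!\int_{\mathcal I_\eta}e^{-\ell_s(\psi)}\,dF(\psi)\,d\eta,
\label{eq:point}
\end{equation}
where $G$ is independent of $Z_t$ and $\mathcal I_\eta=\{\psi:|\psi|\le n^{1/4},\ F(\psi)+\delta<p_x(\eta)\}$.

Suppose that $\mathcal I_\eta$ is not empty, and let $\psi_\eta$ be its supremum. Then $p_x(\eta)-F(\psi_\eta)-c_1/\sqrt n\ge1/\sqrt n$. Since $F'\le1$,
\[
\int_{\mathcal I_\eta}e^{-\ell_s(\psi)}\,dF(\psi)\le\int_{-\infty}^{\psi_\eta}e^{-\ell_s(\psi)}\,d\psi
=\frac{e^{-\ell_s(\psi_\eta)}}{\sqrt{nv(s,D_0)}}\le c\,\beta_s(p_x(\eta)).
\]
By \eqref{eq:budget}, the last term of \eqref{eq:point} therefore contributes at most $c\,e^{nh}/M=c/\sqrt n$ when we integrate over $x$.

The variable $\ell_s(G)$ has distribution function $F_{s,D_0}$. So Lemma~\ref{lem:clt}(b) gives
\[
\Pr\{\imath(t,Z_t)+\ell_s(G)\le nh\}\ge\varepsilon_Q(t,a(s))-c\,(1+n(s-1)^2)/\sqrt n .
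\]
Integrate \eqref{eq:point} over $x$ and use $\Pr\{S\notin[\frac12,2]\}\le c/n$. The result is
\[
\Pr\{K\ne L\}\ge\E\big[\inf_{t}\varepsilon_Q(t,a(S))\big]-c/\sqrt n .
\]
The infimum is a monotone function of $a(S)$, so \eqref{eq:BE} completes the proof. \hfill$\square$

\subsection{The Channels (W1)--(W3)}\label{sec:conW}
The next lemma combines two known devices from channel coding. One is the quadratic decay of the mutual information away from $\Pi$ \cite{PPV}. The other is a reference measure that favors atypical output types; our tilted measure takes the place of the mixture in \cite{TT}.

\begin{lemma}\label{lem:chan}
Each channel (W1)--(W3) has a reference measure with the following property. For every $t\in\mathcal T$, the variable $\imath(t,Z_t)-\log3$ is stochastically dominated by a sum of $n$ independent variables whose third absolute moments are at most $c$. This sum has mean $n(C-m_t)$ and variance $nv_t$, where $m_t\ge0$ and $|v_t-V_t|\le c\sqrt{m_t}$ for some $V_t\in[V_-,V_+]$.
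\end{lemma}
\begin{proof}
For (W3), take $Q$ uniform and all summands equal to $C$. For (W2), the claim follows from \eqref{eq:awgn}, because $0\le m_t\le\frac12$.

For (W1), let $q$ be the size of the output alphabet and $\hat P_z$ the type of $z$. Set
\[
Q(z)=\frac1\zeta\,(Q^*)^{\otimes n}(z)\exp\Big(\frac nq\|\hat P_z-Q^*\|^2\Big),
\]
where $\zeta$ normalizes. Under $(Q^*)^{\otimes n}$, Hoeffding's inequality gives $\Pr\{n(\hat P_Z(\mathsf z)-Q^*(\mathsf z))^2>y\}\le2e^{-2y}$ for each letter $\mathsf z$. Hence $\E\exp(n(\hat P_Z(\mathsf z)-Q^*(\mathsf z))^2)\le3$, and $\zeta\le3$ by convexity of the exponential.

Let $t$ have type $P$, and put $\Delta=PW_1-Q^*$. From $\|\hat P_z-Q^*\|^2\ge\|\Delta\|^2+2\langle\Delta,\hat P_z-PW_1\rangle$ we get
\[
\imath(t,z)-\log3\le\sum_{i=1}^n\Big[\log\frac{W_1(z_i|t_i)}{Q^*(z_i)}-\frac{\|\Delta\|^2}q-\frac2q\big(\Delta(z_i)-\langle\Delta,PW_1\rangle\big)\Big].
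\]
For $z=Z_t$ the summands are independent and uniformly bounded. Their sum has
\[
m_t=d(P)+\|\Delta\|^2/q,\qquad |v_t-V(P)|\le c\|\Delta\|,
\]
where $d(P)=\sum_{\mathsf t}P(\mathsf t)\big[C-D(W_1(\cdot|\mathsf t)\|Q^*)\big]\in[0,C]$. The set $\Pi$ is the nonempty polytope cut out of the simplex by the linear equations $PW_1=Q^*$ and $d(P)=0$. Hoffman's theorem \cite{Hoffman} states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. So $P$ is within distance $c(\|\Delta\|+d(P))\le c\sqrt{m_t}$ of some $\tilde P\in\Pi$. Since $V(\cdot)$ is linear, $V_t=V(\tilde P)$ has the required property.
\end{proof}

Assume \eqref{eq:r}, take $Q$ from Lemma~\ref{lem:chan}, and write $y=r-a/\sqrt n$. Split $B$ into $n$ summands as in Section~\ref{sec:dirW}. The Berry--Esseen theorem gives, uniformly in $t$ and $a$,
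\[
\varepsilon_Q(t,a)\ge F\Big(\frac{y+\sqrt n\,m_t}{\sqrt{v_0+v_t}}\Big)-\frac c{\sqrt n}.
\]
Since $v_0\ge1/c$ and $v_t\le c$, minimizing a quadratic in $\sqrt{m_t}$ yields
\[
\frac{y+\sqrt n\,m_t}{\sqrt{v_0+v_t}}\ \ge\ \frac y{\sqrt{v_0+V_t}}-c|y|\sqrt{m_t}+\frac{\sqrt n\,m_t}c
\ \ge\ \min_{V\in\{V_-,V_+\}}\frac y{\sqrt{v_0+V}}-\frac{c^3y^2}{4\sqrt n}.
\]
The function $F$ is Lipschitz and $\E(r-A/\sqrt n)^2\le c$. By Theorem~\ref{thm:general}(ii) and \eqref{eq:bb}, every protocol with $\max_k\Pr\{K=k\}\le1/M$ therefore has
\begin{equation}
\Pr\{K\ne L\}\ge\cE(r)-c/\sqrt n .
\label{eq:con}
\end{equation}

\subsection{Completion of the Proof of Theorem \ref{thm:main}}\label{sec:finish}
Let $r_\epsilon=\cE^{-1}(\epsilon)$ and $r_0=|r_\epsilon|+1$. The integrand in \eqref{eq:E} increases in $r$, and it does so with slope at least $1/c$ when $|G|\le1$ and $|r|\le r_0$. Hence $\cE$ increases with slope at least $1/c$ on $[-r_0,r_0]$.

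For a constant $c_2$, let $M_\pm$ be the integer part of
\[
\exp\Big(nC_{CR}+\frac{r_\epsilon}\kappa\sqrt n+\frac12\log n\pm c_2\Big).
\]
We have $R(C_{CR})=C$ and $R'(C_{CR})=\kappa$. So $M_\pm$ satisfies \eqref{eq:M} and \eqref{eq:r} with
\[
r=r_\epsilon+\frac{\pm\kappa c_2+O(1)}{\sqrt n},
\]
where, for large $n$, the bound on the $O(1)$ term does not depend on $c_2$. Choose $c_2$ large enough. Then for all large $n$, the right side of \eqref{eq:ach} is below $\epsilon$ for $M_-$, and the right side of \eqref{eq:con} is above $\epsilon$ for $M_+$. A protocol that meets the min-entropy requirement for some $M\ge M_+$ also meets it for $M_+$. Consequently
\[
M_-\le M^*(n,\epsilon)\le M^*_\infty(n,\epsilon)<M_+,
\]
which proves \eqref{eq:main} for both quantities. If $V_-=V_+=V$, then \eqref{eq:E} is the distribution function of a sum of two independent centered normal variables with total variance $b_0+V$. \hfill$\square$

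\section{Conclusion}\label{sec:concl}
For a bivariate Gaussian source with $0<|\rho|<1$, we have sharpened the CR capacity formula of \cite{LEDB} to an expansion with a bounded remainder. It holds at every fixed error probability, for all DMCs of positive capacity, for the Gaussian channel with a maximal power constraint and for noiseless links of positive rate. The underlying bounds apply to arbitrary channels that admit a reference measure, with constants that do not depend on the channel. We have not determined the constant term, and our estimates are not uniform as $|\rho|$ tends to $0$ or $1$ or as $C$ tends to $0$.

\end{document}
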